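# The TAP variational principle for mixed spherical spin glasses, including the marginal phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Thouless–Anderson–Palmer (TAP) variational principle proposed by Belius and Schmidt for every spherical spin glass with polynomial mixture of degree at least three, at all but countably many temperatures. The free energy is the exponential rate of the sum of $e^{H_{\rm TAP}(m)}$ over the exact local maxima $m$ of the TAP energy that satisfy a strengthened Plefka condition.

The result includes the phase of full replica symmetry breaking, where the equilibrium states are marginal. There we construct exponentially many strictly stable TAP solutions arbitrarily close to the equilibrium free energy. For models with full replica symmetry breaking near overlap one at zero temperature, the same construction gives exponentially many strictly stable local maxima arbitrarily close to the ground state energy. The Crisanti–Sommers formula is used as an input.

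## 1. Introduction

The TAP approach [TAP77] describes a mean field spin glass through the local maxima of one function of the magnetization. De Dominicis and Young [DY83] proposed that the partition function is a sum over these maxima. Belius and Schmidt [BS22a] made this precise for spherical models by specifying which maxima to count, and confirmed the resulting principle for pure $p$-spin models by explicit computation. In this article we prove it for mixed models. The main difficulty is full replica symmetry breaking, where it is not clear that any admissible maximum exists near equilibrium.

Throughout,
$$\xi(x)=\sum_{p=1}^P a_px^p,\qquad a_p\ge0,\quad a_P>0,\quad P\ge3. \tag{1.1}$$
We say that $\xi$ has *two degrees* if $a_p>0$ for at least two $p\ge2$. Let $H_N$ be the centered Gaussian field on $\mathbb R^N$ with covariance $N\xi(\sigma\cdot\sigma')$. For $\beta>0$ let $f_N(\beta)=\frac1N\log\int e^{\beta H_N}d\sigma$, where $d\sigma$ is the uniform probability on the unit sphere. The TAP energy is
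$$H_{\rm TAP}(m)=\beta H_N(m)+\tfrac N2\log(1-|m|^2)+N\,{\rm On}(|m|^2),\qquad {\rm On}(q)=\tfrac{\beta^2}2\big(\xi(1)-\xi(q)-(1-q)\xi'(q)\big).$$
The strengthened Plefka condition of [BS22a] can be written as $|m|^2\in D_\beta$, where
$$g(q)=\beta^2\xi'(q)-\frac q{1-q},\qquad D_\beta=\{q\in[0,1):g(q')\le g(q)\text{ for all }q'\in[q,1)\}.$$
Let $\mathcal R_N$ be the set of local maxima of $H_{\rm TAP}$ with $|m|^2\in D_\beta$, the *relevant TAP solutions*. Put
$$I_{\rm TAP}(U)=\lim_{\eta\downarrow0}\lim_{N\to\infty}\tfrac1N\log\#\{m\in\mathcal R_N:|\tfrac1NH_{\rm TAP}(m)-U|\le\eta\},\qquad f_{\rm TAP}(\beta)=\sup_U\{U+I_{\rm TAP}(U)\}.$$
The inner limit may be read as an upper or a lower limit in probability, and our results hold for both. The claim of [BS22a] is
$$\lim_{N\to\infty}f_N(\beta)=f_{\rm TAP}(\beta). \tag{1.2}$$

By [Tal06, Che13], $f_N(\beta)$ converges to
$$\mathcal P(\beta)=\min_\zeta\tfrac12\Big\{\beta^2\xi'(0)\hat\zeta(0)+\beta^2\int_0^1\xi''\hat\zeta+\int_0^{\hat q}\frac{dt}{\hat\zeta(t)}+\log(1-\hat q)\Big\}. \tag{1.3}$$
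Here $\zeta$ is a probability measure on some $[0,\hat q]$ with $\hat q<1$, and $\hat\zeta(q)=\int_q^1\zeta([0,t])dt$. The minimizer, denoted $\zeta$ from now on, is characterized by $\zeta(S)=1$ [Tal06, Proposition 2.1], where
$$\Phi(q)=\beta^2\xi'(q)-\int_0^q\hat\zeta^{-2},\qquad S=\operatorname*{argmax}_{q\in[0,1)}\int_0^q\Phi .$$
Define
$$q_0=\max S,\qquad q_*=\max\{q:g(q)=g(q_0)\},\qquad \Sigma_*=\tfrac12\int_{q_0}^{q_*}(g(q_0)-g),\qquad U_*=\mathcal P(\beta)-\Sigma_*.$$

Let $E_*(q)$ be the limit of $\max_{|x|^2=q}H_N(x)/N$. We call $s\in(0,1)$ a *marginal radius* if
$$E_*(q)\le E_*(s)+\int_s^q\sqrt{\xi''}+o((q-s)^2)\qquad\text{as }q\to s.$$
We call $\beta$ *regular* if one of the following holds.

- **(R1)** $g'(q_*)<0$.
- **(R2)** $q_*=q_0$, $g'(q_0)=0$, $\xi$ has two degrees, and $q_0$ is a limit of marginal radii $s<q_0$.

Below, "w.h.p." means with probability tending to one.

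**Theorem 1.1 (TAP variational principle).** *Let $\xi$ satisfy (1.1) and let $\beta$ be regular. Then*
$$\frac1N\log\sum_{m\in\mathcal R_N}e^{H_{\rm TAP}(m)}\longrightarrow\mathcal P(\beta)\quad\text{in probability.}$$
*For every $\eta>0$, w.h.p. at least $e^{N(\Sigma_*-\eta)}$ points of $\mathcal R_N$ satisfy*
$$\big||m|^2-q_*\big|\le\eta,\qquad \big|\tfrac1NH_{\rm TAP}(m)-U_*\big|\le\eta. \tag{1.4}$$
*In particular $I_{\rm TAP}(U_*)=\Sigma_*$ and (1.2) holds.*

**Theorem 1.2 (Regular temperatures).** *For every $\xi$ as in (1.1), all but countably many $\beta$ are regular. If $q_*=q_0$ and $S$ contains a left neighborhood of $q_0$, then (R2) holds.*

For example, suppose that $a_1=0$ and that $(\xi'')^{-1/2}$ is concave on $[0,1]$, as for $\xi=x^2+\lambda x^4$ with $0<\lambda\le1/12$. If $\beta^2\xi''(0)>1$, then $\hat\zeta(q)=\min\{(\beta^2\xi''(q))^{-1/2},1-q\}$, $S=[0,q_0]$ and $q_*=q_0$. So (R2) holds in the entire low temperature phase.

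Under (R2) the equilibrium states lie on the boundary of Plefka's condition. The next theorem shows that stable states nevertheless accumulate at equilibrium.

**Theorem 1.3 (Stable maxima in the marginal phase).** *Let $\xi$ satisfy (1.1) and let $\eta>0$.*

*(a) Under (R2) there is $c>0$ such that w.h.p. at least $e^{cN}$ points of $\mathcal R_N$ satisfy (1.4) and $\nabla^2H_{\rm TAP}(m)\preceq-cNI$.*

*(b) Suppose that $\xi$ has two degrees and that $1$ is a limit of marginal radii. Then there is $c>0$ such that w.h.p. $H_N$ has at least $e^{cN}$ local maxima on the unit sphere with energy at least $N(E_*(1)-\eta)$ and spherical Hessian at most $-cNI$.*

The hypothesis of (b) holds in the example above, where $E_*(q)=\int_0^q\sqrt{\xi''}$. By [Sel25, Corollary 1.4], in such models $c$ must tend to zero with $\eta$.

| Phase | Condition | Solutions near $(q_*,U_*)$ | Section |
|---|---|---|---|
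| Stable | (R1), $q_*=q_0$ | complexity $\Sigma_*=0$ | 8 |
| Shattered | (R1), $q_*>q_0$ | complexity $\Sigma_*>0$ | 7 |
| Marginal | (R2) | $\Sigma_*=0$, but $e^{cN}$ in every window | 6 |

### 1.1. The hypotheses

The restriction $P\ge3$ cannot be dropped. For $\xi=x^2$ and $2\beta^2>1$ we have $0\notin D_\beta$, and a nonzero TAP solution requires an eigenvalue of a GOE matrix at or beyond the spectral edge. With probability bounded away from zero there is none, and $\mathcal R_N$ is empty. Thus the marginal case depends on a feature that the quadratic model lacks.

We do not decide (1.2) at non-regular temperatures, and we do not prove that the limit defining $I_{\rm TAP}(U)$ exists for $U\neq U_*$. Since we use (1.3), our argument is not a new proof of the Crisanti–Sommers formula.

### 1.2. Relation to earlier work

For pure models (1.2) follows from [BS22a] and [Sub23]. For mixed models, Subag [Sub24] and Huang and Sellke [HS23] express the free energy through approximate ground states on spheres of squared radius $q\in S$. These results neither produce exact TAP solutions nor bound their sum. Decompositions over exact critical points are known for nearly pure models at very low temperature [BSZ20] and in part of the shattered phase of pure models [BJ24]. The formulas of [BK19, BBF26] concern a constrained supremum in quadratic models. For Ising spins, [Bou26, Pei26] construct generalized TAP critical points on the exponentially rare event of an upper deviation of the free energy. We know of no earlier proof of (1.2), or of Theorem 1.3, for a model with full replica symmetry breaking.

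Several tools are borrowed. Lemma 3.3 is a variant of the uniform concentration of [Sub24]. Lemma 4.1 uses Bolthausen's conditioning method [Bol14], and the use of the Sudakov–Fernique inequality after conditioning follows [Cel24]. The chain of small steps in Section 6 is modeled on [Sub21]. Its second moment computation is related to that of [BS22b] for a given radial derivative. Critical points close to marginal ones were studied with the replica method in [Ken24].

### 1.3. Structure of the paper

Section 2 explains the argument and Section 3 collects preliminaries. Section 4 proves the upper bound. Section 5 gives a general way to pass from one stable point to many others. It is applied to the marginal phase in Section 6 and to the shattered phase in Section 7. The theorems are proved in Section 8.

## 2. Heuristic outline

The weight $e^{H_{\rm TAP}(m)}$ is the partition function of a band around $m$. The bands overlap, so the sum could be too large. We show that $|m|^2\in D_\beta$ makes a message passing iteration, started at a typical point of the band, return to $m$. The typical parts of different bands are therefore disjoint.

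For the lower bound in the marginal phase, we start at a ground state of squared radius slightly below $q_0$ and move outward in orthogonal steps of squared length $\rho$. Each step has complexity of order $\rho^3$. We spend part of it on raising the radial derivative by order $\rho^3$ above its marginal value, which requires two degrees. After order $1/\rho$ steps the Hessian has a spectral gap of order $\rho^2$. Another part of the complexity is spent on removing an unstable direction that a typical step would create.

## 3. Preliminaries

### 3.1. Notation

Until Section 8.2 we absorb $\beta$: we write $\xi$ for $\beta^2\xi$, $h=\beta H_N/N$ and $F=H_{\rm TAP}/N$, and $E_*$ refers to $h$. Let
$$\gamma(q)=\xi''(q)^{-1/2},\qquad r_\chi(q)=\chi^{-1}+\chi\xi''(q),\qquad r(q)=r_{1-q}(q).$$
On $(0,\gamma(q)]$ the map $\chi\mapsto r_\chi(q)$ decreases to $2\sqrt{\xi''(q)}$. For such $\chi$, the semicircle law of variance $\xi''(q)$ has Stieltjes transform $\chi$ and logarithmic potential $-\log\chi+\frac12\chi^2\xi''(q)$ at the point $r_\chi(q)$. Also $g'(q)<0$ if and only if $1-q<\gamma(q)$. With $q=|m|^2$,
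$$\nabla F(m)=\nabla h(m)-r(q)m,\qquad \nabla^2F(m)=\nabla^2h(m)-r(q)I-2r'(q)mm^T. \tag{3.1}$$

Call $h$ *tame* if two conditions hold on the ball of radius $2$. Its derivatives of order at most three are bounded in operator norm by a large constant. The spectral distribution of $\nabla^2h(y)$ is uniformly within $o(1)$ of the semicircle law of variance $\xi''(|y|^2)$.

The first condition holds with probability $1-e^{-cN}$, also after conditioning on linear functionals when the conditional mean is bounded [HS23, Proposition 2.12]. On that event the second fails with superexponentially small probability, by a net and the large deviation principle of [BG97].

We write $o_\tau(1)$ for a quantity that vanishes as $N\to\infty$ and then $\tau\to0$. We use repeatedly that, for tame $h$, a point with Hessian at most $-cI$ and gradient of norm $\eta'\ll c^2$ lies within $C\eta'/c$ of an exact local maximum, whose Hessian is at most $-cI/2$.

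### 3.2. Ground states

By [CS17, Theorem 1],
$$E_*(q)=\inf_\chi\tfrac12\Big\{\xi'(0)\chi(0)+\int_0^qr_{\chi(t)}(t)\,dt\Big\}, \tag{3.2}$$
where $\chi$ is positive, concave and non-increasing. Let $E(q)$ be the value at $\chi=\hat\zeta$. Then $E_*\le E$, with equality on $S$ by [HS23, Theorem 1.5(i)]. Adding a constant to $\hat\zeta$ changes the functional at rate $\Phi(q)/2$, so $E_*(q)<E(q)$ whenever $\Phi(q)\ne0$.

The function $\Phi$ vanishes on $S$, and $\hat\zeta(q)=1-q$ for $q\ge q_0$. Hence for $q\geq q_0$,
$$E(q)+\tfrac12\log(1-q)+{\rm On}(q)=\mathcal P,\qquad \Phi(q)=g(q)-g(q_0), \tag{3.3}$$
and
$$\int_{q_0}^q(g-g(q_0))<0\qquad\text{for }q>q_0. \tag{3.4}$$
Since $g$ is analytic and $g<g(q_*)$ on $(q_*,1)$, the set $D_\beta$ contains a right neighborhood of $q_*$. Under (R1) it contains a full neighborhood of $q_*$ in $[0,1)$.

**Lemma 3.1.** *Let $s>0$. Suppose that $E_*(q)-E_*(s)-\frac\lambda2(q-s)$ is at most $o(|q-s|)$ as $q\to s$, and at most $\frac b8(q-s)^2+o((q-s)^2)$ as $q\downarrow s$. Then a maximizer $x$ of $h$ on $\{|x|^2=s\}$ satisfies, in probability,*
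$$\nabla h(x)=\lambda x+o(1),\qquad\nabla^2h(x)\preceq(\lambda+o(1))I+b\,xx^T.$$

*Proof.* W.h.p. $h(y)\le E_*(|y|^2)+o(1)$ uniformly, and equality holds up to $o(1)$ at $x$. Expand both sides at $x+\eta d$ for unit vectors $d$, and let $N\to\infty$ and then $\eta\to0$. This gives the first claim, and then the second in directions with $d\cdot x\ge0$. That suffices, since a quadratic form is even. ∎

### 3.3. Replica symmetric models

The following lemma is essentially [HS23, Lemma 3.3] and [AMS25, Proposition 3.9].

**Lemma 3.2.** *Let $z$ be a polynomial mixture with $z'(0)=0$ and*
$$\varpi(R):=z(R)+R+\log(1-R)<0\quad\text{on }(0,1).$$
*Let $G$ be its Gibbs measure. The free energy tends to $z(1)/2$. For $R_0,\eta>0$, w.h.p. all $\sigma$ outside a set of $G$-mass $o(1)$ satisfy*
$$G(\sigma':|\sigma\cdot\sigma'|\ge R_0)\le\exp N\big(\tfrac12\sup_{R\ge R_0}\varpi(R)+\eta\big).$$

*Proof.* The first claim is (1.3) with $\zeta=\delta_0$. Consider the *planted law*, obtained by tilting with the Gibbs weight of $\sigma$. By the first claim and Markov's inequality, a property of $\sigma$ with exponentially small planted probability has vanishing $G$-mass.

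Under the planted law, the Hamiltonian on the slice $\sigma\cdot\sigma'=R$ has mean $Nz(R)$ and mixture $z(R^2+(1-R^2)\,\cdot\,)-z(R^2)$. Use $\zeta=\delta_{|R|/(1+|R|)}$ in (1.3) and add the entropy $\frac12\log(1-R^2)$. This bounds the free energy of the slice by $\frac12z(1)+\frac12\varpi(|R|)$. Gaussian concentration and a net in $R$ finish the proof. ∎

### 3.4. Atypical disorder

Let $\mathcal H$ be the space of polynomials $\varphi(y)=\sum_{p:a_p>0}\sqrt{a_p}\langle T_p,y^{\otimes p}\rangle$ with symmetric tensors $T_p$, normed by $\|\varphi\|^2=\sum\|T_p\|_F^2$. Then $\sqrt Nh$ is a standard Gaussian vector of $\mathcal H$, and evaluation at $y$ is represented by $\xi(y\cdot\,)$. Call a probability measure $\nu$ on $\mathbb R^N$ *$\delta$-flat* if $\int uu^Td\nu\preceq\delta I$.

**Lemma 3.3.** *(a) If $\mathbb P(h\in\mathcal G)\ge e^{-N}$, then outside an event of probability $e^{N-NL^2/4}$ we can write $h=h^\circ+\varphi$ with $h^\circ\in\mathcal G$ and $\|\varphi\|\le L$. The same holds in any subspace of $\mathcal H$.*

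*(b) If $|x|\le1$ and $\nu$ is $\delta$-flat on a ball of bounded radius, then*
$$\int|\nabla^k\varphi(x+u)-\nabla^k\varphi(x)|^2d\nu\le C\delta\|\varphi\|^2\qquad(k=0,1,2).$$

*Proof.* Part (a) is the Gaussian concentration inequality $\mathbb P(\mathcal G)\,\mathbb P({\rm dist}(h,\mathcal G)\ge L)\le e^{-NL^2/4}$ [Led01]. In (b) the integrand is at most $C\sum_p\|T_p(u,\cdot)\|_F^2$. This is a nonnegative quadratic form in $u$ with trace $C\|\varphi\|^2$. ∎

Given a net of points $x$, we choose $L$ large enough for a union bound, and only then choose $\delta$.

## 4. Upper bound for the TAP sum

### 4.1. An iteration on a band

Fix $x$ with $|x|^2=s$ and let $S_x(\rho)=\{u\perp x:|u|^2=\rho\}$. Put
$$K(\alpha,t)=\xi(\alpha+t)-\xi(\alpha)-t\xi'(\alpha),\qquad\theta(t)=K_t(s,t).$$
On $x^\perp$, the field $h^x(u)=h(x+u)-h(x)-u\cdot\nabla h(x)$ has covariance $K(s,u\cdot u')/N$.

We identify a polynomial $f(\alpha,t)$ with the function $y\mapsto f(x\cdot y,u\cdot y)$. Let $h_u$ be the restriction of $h$ to ${\rm span}(x,u)$, written in these coordinates. It is an orthogonal projection of $h$ in $\mathcal H$. If $s=0$, then $x=0$ and $\alpha=0$, and all terms containing $\alpha$ or $xx^T$ are omitted.

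Given $\chi,\mu>0$ with $\rho_0=\chi/\mu\le1-s$, define
$$\theta_j=\theta(\rho_j),\qquad\rho_{j+1}=\frac{\chi^2\theta_j}{1+\mu\chi\theta_j},\qquad\chi_j=\chi-\mu\rho_j .$$
The $\rho_j$ are positive and strictly decreasing, $\chi_0=0$, and $\chi_{j+1}^{-1}=\chi^{-1}+\mu\theta_j$. For $u^0\in S_x(\rho_0)$ let
$$u^{j+1}=\chi_{j+1}\big(\nabla h^x(u^j)-\chi_j\xi''(s+\rho_j)u^{j-1}\big). \tag{4.1}$$

**Lemma 4.1.** *Suppose that $z(R)=\mu^2K(s,\rho_0R)$ satisfies the hypothesis of Lemma 3.2. Let $G\propto e^{N\mu h^x}$ on $S_x(\rho_0)$, and fix $T,\eta,\delta$. W.h.p. there is a set of $u^0$ of $G$-mass $1-o(1)$ on which, for $i\le j\le T$,*
$$|u^i\cdot u^j-\rho_j|\le\eta,\qquad\|h_{u^j}-\mu K-\chi_jtK_t/\rho_j\|\le\eta. \tag{4.2}$$
*Under $G$ conditioned on this set, each $u^j$ has a $\delta$-flat law.*

*Proof.* We work under the planted law, where $h$ has mean $\mu K(x\cdot y,u^0\cdot y)$. The sign $\approx$ denotes equality up to an arbitrarily small error, outside an event of exponentially small probability.

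Define $z^j$ by $u^{j+1}=\chi_{j+1}(\mu\theta_ju^0+z^j)$. We prove by induction that $z^i\cdot z^l\approx\theta_{\max(i,l)}$ and $z^i\cdot u^0\approx0$. Assume this for $i,l\le j$. The recursion for $\rho_j$ then gives $u^i\cdot u^l\approx\rho_{\max(i,l)}$ for $i,l\le j+1$.

Let $(\hat z^i)_{i\le j}$ be the basis dual to $(z^i)_{i\le j}$, and put
$$\bar h(y)=\mu K(x\cdot y,u^0\cdot y)+\sum_{i\le j}K_t(x\cdot y,u^i\cdot y)\,\hat z^i\cdot y.$$
For $l\le j+1$,
$$\nabla\bar h^x(u^l)\approx\mu\theta_lu^0+\sum_{i\le j}\theta_{\max(i,l)}\hat z^i+\chi_l\xi''(s+\rho_l)u^{l-1}. \tag{4.3}$$
The middle term is $\approx z^l$ for $l\le j$, so $\bar h$ reproduces the observed gradients.

Next, $K_t(x\cdot y,u^i\cdot y)\,w\cdot y$ represents the functional $w\cdot\nabla h^x(u^i)$, and the norm of a sum of such representers is at least $c\max_i|w^i|$. To see this, restrict its part of degree $P\geq3$ to $x^\perp$ and take the gradient at the basis dual to $(u^i)$. Consequently the conditional mean of $h$ given the observations is $\approx\bar h$.

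For $l=j+1$ the middle term of (4.3) is $\approx(\theta_{j+1}/\theta_j)z^j$. The conditional fluctuation of $\nabla h^x(u^{j+1})$ is Gaussian with covariance $O(1/N)$. Off the span of $x$ and the iterates it is isotropic, with variance $\approx(\theta_{j+1}-\theta_{j+1}^2/\theta_j)/N$. This closes the induction.

Restricting $\bar h$ to ${\rm span}(x,u^{j+1})$ gives the second claim in (4.2), because the fluctuation of a finite dimensional restriction is $\approx0$. As in Lemma 3.2, the claims pass from the planted law to $G$.

For flatness, note that two samples from $G$ are nearly orthogonal by Lemma 3.2. Plant two nearly orthogonal points and run both iterations. The same induction applies with the sum of the two functions $\bar h$, and all cross terms vanish because $K_t(\alpha,0)=0$. So the two $j$th iterates are nearly orthogonal. Finally, $\|\int uu^Td\nu\|^2\le\iint(u\cdot u')^2d\nu\,d\nu$. ∎

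### 4.2. Separated solutions

**Proposition 4.2.** *Let $0<q\in D_\beta$ and $\eta>0$. There is $\tau>0$ such that w.h.p. every $\eta$-separated set $\mathcal M$ of points with $||m|^2-q|\le\tau$ and $|\nabla F(m)|\le\tau$ satisfies*
$$\sum_{m\in\mathcal M}e^{NF(m)}\le e^{N(\mathcal P+\eta)}.$$

*Proof.* Take $s=q$, $\chi=1-q$, and $\mu>1$ close to $1$. Since $q\in D_\beta$,
$$\theta(\rho)\le\frac\rho{\chi(\chi-\rho)}<\frac\rho{\chi(\chi-\mu\rho)}\qquad(0<\rho<\rho_0).$$
Hence $\rho_j\to0$ and $z'(R)<R/(1-R)$, so Lemma 4.1 applies. Choose $T$ with $\sqrt{\rho_T}<\eta/4$. For $|\sigma|^2=q+\rho_0$ define
$$x^0=\sigma,\qquad x^{j+1}=\chi_{j+1}\big(\nabla h(x^j)-\chi_j\xi''(q+\rho_j)x^{j-1}\big). \tag{4.4}$$
This recursion does not refer to any center.

Let $\eta'$ be small and take an $\eta'$-net of $\{|x|^2=q\}$. By Lemma 3.3(a), w.h.p. at each net point $x$ we have $h=h^\circ+\varphi$, where $\|\varphi\|\le L$ and $h^\circ$ satisfies Lemmas 3.2 and 4.1 at $x$. Let $u^j$ be the iterates of $h^\circ$. By Lemma 3.3(b), (4.1) and (4.2), there is a set $U_x\subset S_x(\rho_0)$ such that
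$$\int_{U_x}e^{N\mu h^x}du\ge\exp N\big(\tfrac12\mu^2K(q,\rho_0)-C\eta'\big),$$
and on which, for $j<T$ and up to errors $O(\eta')$,
$$\nabla h(x+u^j)-\nabla h(x)=\frac{u^{j+1}}{\chi_{j+1}}+\chi_j\xi''(q+\rho_j)(x+u^{j-1})+\big(\mu\theta_j-\chi\xi''(q)\big)x.$$

Take $\tau\le\eta'$, and let $x$ be the net point nearest to $m\in\mathcal M$. Then $\nabla h(x)=(\chi^{-1}+\chi\xi''(q))x+O(\eta')$. Since $\chi^{-1}+\mu\theta_j=\chi_{j+1}^{-1}$, the points $x+u^j$ solve (4.4) up to $O(\eta')$. Thus $|x^T(\sigma)-m|<\eta/3$ for all $\sigma$ within $\eta'$ of $x+U_x$.

These neighborhoods are therefore disjoint for distinct $m\in\mathcal M$. Integrating $e^{N\mu h}$ over them gives
$$\sum_{m\in\mathcal M}\exp N\Big(\mu h(m)+\tfrac12\log\tfrac{\rho_0}{q+\rho_0}+\tfrac12\mu^2K(q,\rho_0)-C\eta'\Big)\le\int_{|\sigma|^2=q+\rho_0}e^{N\mu h}d\sigma.$$
Up to errors $O(\mu-1)$ and $O(\eta')$, the exponent on the left is $NF(m)$ and the right side is $e^{N\mathcal P}$. ∎

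### 4.3. All solutions

**Proposition 4.3.** *If $\beta$ is regular and $\eta>0$, then w.h.p. $\sum_{m\in\mathcal R_N}e^{NF(m)}\le e^{N(\mathcal P+\eta)}$.*

*Proof.* By (3.1), critical points of a tame field satisfy $|m|^2\le1-c$.

Near the origin there are no relevant solutions if $a_1>0$, since $|\nabla h(0)|^2\to a_1$. The same is true if $0\notin D_\beta$, since $D_\beta$ is closed. If $a_1=0$ and $0\in D_\beta$, then $g\le0$ and $S=\{0\}$, and regularity forces $q_*=0$ and $g'(0)<0$. In that case $F$ is strictly concave near its critical point $0$, and $F(0)=\mathcal P$. It remains to treat $|m|^2\in J:=D_\beta\cap[c,1-c]$.

Write $h=\sqrt{1-\tau^2}\,h'+\tau h''$ with independent copies $h',h''$, and let $F'$ be the TAP energy of $h'$. If both copies are tame, all the solutions in question lie in
$$X=\{y:|y|^2\in J,\ |\nabla F'(y)|\le C\tau\}.$$
Let $\mathcal M$ be a maximal $\eta$-separated subset of $X$. For small $\tau$, Proposition 4.2 and compactness of $J$ give $\sum_{\mathcal M}e^{NF'}\le e^{N(\mathcal P+2\eta)}$. We now count solutions in each set $X\cap B(m,\eta)$.

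*Covering.* Put $\ell=\tau^{2/3}$. Consider a subset of $X$ of diameter at most $d\in[\ell,2\eta]$, and a point $y_0$ in it. Any two of its points satisfy
$$|\nabla^2F'(y_0)(y-y')|\le C(d^2+\tau)\le C'd^{3/2}.$$
So $y-y'$ has length at most $d/4$ in the eigenspaces with eigenvalues outside $[-4C'\sqrt d,4C'\sqrt d]$. By tameness, the other eigenspaces have total dimension $O(\sqrt d\,N)$. The set therefore splits into $e^{O(\sqrt dN)}$ sets of diameter at most $d/2$. Iterating, $X\cap B(m,\eta)$ splits into $e^{C\sqrt\eta N}$ pieces of diameter at most $\ell$.

*One piece.* Fix $y_0$ in a piece. Let $\Lambda$ be $\nabla^2F'(y_0)$ with every eigenvalue in $[-\sqrt\tau,\sqrt\tau]$ replaced by $\sqrt\tau$. If $h''$ is tame, then on $B(y_0,\ell)$ we have $\|\nabla^2F-\nabla^2F'(y_0)\|\le C\ell$, so
$$|\det\nabla^2F|\le e^{C\tau^{1/6}N}|\det\Lambda|.$$
Given $h'$, the vector $\nabla F(y)$ is Gaussian with mean $\nabla F'(y_0)+\Lambda(y-y_0)+O(\tau^{7/6})$. Its covariance is within a factor $1\pm C\ell$ of the covariance at $y_0$, whose eigenvalues are of order $\tau^2/N$. Hence its density at zero has integral at most $e^{C\tau^{1/6}N}/|\det\Lambda|$ over the ball.

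By the Kac–Rice formula [AW09, Chapter 6], the conditional expected number of critical points in the piece, on the event that $h''$ is tame, is at most $e^{C\tau^{1/6}N}$. Markov's inequality now bounds the sum by $e^{N(\mathcal P+C\sqrt\eta+C\tau^{1/6})}$ w.h.p. Since $\eta$ and $\tau$ can be arbitrarily small, the claim follows. ∎

## 5. Descendants of a stable point

### 5.1. Profiles

Fix $0\le s<q\le1$ and $|x|^2=s$. Write
$$\rho=q-s,\qquad\theta=\theta(\rho),\qquad\bar\theta=\theta/\rho,\qquad\xi''_s=\xi''(s),\qquad\xi''_q=\xi''(q),\qquad\Delta=\xi''_q-\xi''_s,$$
and similarly for third derivatives.

A *profile* is a polynomial $f(\alpha,t)$ that is divisible by $t^2$, belongs to $\mathcal H$, and satisfies $r_1:=f_t>2\sqrt{\xi''_q}$. Here and below, derivatives of $f$ are evaluated at $(s,\rho)$. Put $r_0=f_t-f_\alpha$, write $r_1=r_{\chi_1}(q)$ with $\chi_1<\gamma(q)$, and define
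$$\Omega=-\log\chi_1+\tfrac12\chi_1^2\xi''_q,\qquad\Sigma=\Sigma(f)=\tfrac12-\tfrac12\log\bar\theta+\Omega-\tfrac12\|f\|^2. \tag{5.1}$$
Our profiles are built from $f^0=\big((c_0-c_1)K+c_1tK_t\big)/\rho$, for which
$$\begin{aligned}
f^0_t&=c_0\bar\theta+c_1\xi''_q,& f^0_\alpha&=(c_0-c_1)\bar\theta-c_0\xi''_s+c_1\xi''_q,\\
f^0_{tt}&=(c_0+c_1)\xi''_q/\rho+c_1\xi'''_q,& f^0_{\alpha t}&=c_0\Delta/\rho+c_1\xi'''_q,\\
f^0_{\alpha\alpha}&=(c_0-c_1)\Delta/\rho-c_0\xi'''_s+c_1\xi'''_q .
\end{aligned}\tag{5.2}$$

For $u\in S_x(\rho)$ let $\Pi$ be the projection onto $\{x,u\}^\perp$, and let $Y(u)=\Pi\nabla h^x(u)$. Define
$$\mathcal E_\tau=\{u\in S_x(\rho):|Y(u)|\le\tau,\ \|h_u-f\|\le\sqrt\tau\},\qquad v_\tau=(\tau/\sqrt\rho)^Ne^{-N\Omega},\qquad V_\tau=v_\tau e^{N\Sigma}.$$
The vector $Y(u)$ has independent coordinates of variance $\theta/N$, and it is independent of the finite dimensional Gaussian $h_u$. Hence
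$$\mathbb P(u\in\mathcal E_\tau)=V_\tau e^{o_\tau(1)N}. \tag{5.3}$$
Let ${\rm vol}$ denote the uniform probability on $S_x(\rho)$.

**Lemma 5.1.** *Let $h$ be tame.*

*(a) Every ball of radius $\ell$ meets $\mathcal E_\tau$ in volume at most $v_\tau e^{(o_\ell(1)+o_\tau(1))N}$.*

*(b) If $u\in\mathcal E_{\tau^2}$, then ${\rm vol}(\mathcal E_\tau\cap B(u,C\tau))\ge v_\tau e^{-o_\tau(1)N}$.*

*Proof.* Use a chart centered at a point $u\in\mathcal E_\tau$. Within distance $\ell$, the derivative of $Y$ is $\Lambda+O(\ell+\sqrt\tau)$, where $\Lambda=\Pi(\nabla^2h(x+u)-r_1)\Pi$. All but $o(N)$ eigenvalues of $\Lambda$ lie in a fixed interval $[-C,-c]$, and their product has modulus $e^{N\Omega+o(N)}$. Let $\mathcal V$ be the span of their eigenvectors.

On each slice parallel to $\mathcal V$, the projection of $Y$ onto $\mathcal V$ is injective, with Jacobian $e^{N(\Omega+O(\ell+\sqrt\tau))+o(N)}$. This gives (a), since the other $o(N)$ dimensions affect the normalized volume by a factor $e^{o(N)}$.

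For (b), Taylor's formula shows that $\mathcal E_\tau$ contains all displacements $d+d'$ with $d\in\mathcal V$, $d'\perp\mathcal V$, $|\Lambda d|\le(1-\sqrt\tau)\tau$ and $|d'|\le\tau^2$. ∎

Call $f$ *realizable* if for every $\delta>0$, all small $\tau$ and all large $N$, the following has probability at least $e^{-\delta N}$: $h$ is tame, and $\mathcal E_\tau$ carries a $\delta$-flat probability measure with density at most $e^{\delta N}/V_\tau$.

### 5.2. Inheritance of stability

Given $\chi<\gamma(q)$, $\lambda<r_\chi(s)$ and $b_0,b_1\in\mathbb R$, put $b=b_0-(r_\chi(s)-\lambda)/s$ and
$$\begin{aligned}Q(\alpha,t)={}&b\alpha^2-b_1(\alpha+t)^2+f_{\alpha\alpha}\alpha^2+2f_{\alpha t}\alpha t+f_{tt}t^2\\&+\chi\Big(\xi'''_q(\alpha+t)^2-\xi'''_s\alpha^2-\frac{(\xi''_qt+\Delta\alpha)^2}\theta\Big)-\frac{t^2}{\chi\rho}.\end{aligned}\tag{5.4}$$

**Proposition 5.2.** *Suppose that $f$ is realizable and $Q$ is negative definite. There is $c>0$, and for each $\eta>0$ there is $\ell>0$, such that for every $\eta'>0$ the following holds w.h.p. For every $x$ with $|x|^2=s$ and*
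$$\nabla^2h(x)\preceq(\lambda+c)I+b_0xx^T,$$
*there is an $\ell$-separated set of at least $e^{N(\Sigma-\eta)}$ points $m$ with $|m|^2=q$ and*
$$|h(m)-h(x)-f(s,\rho)|\le\eta',\qquad|\nabla h(m)-r_1m|\le|\nabla h(x)-r_0x|+\eta',$$
$$\nabla^2h(m)\preceq(r_\chi(q)-c)I+b_1mm^T.$$

*Proof.* The hypotheses survive a small increase of $\chi$ and $\lambda$, and increasing $\chi$ lowers $r_\chi(q)$. It therefore suffices to treat $x$ in a fine net, to assume the Hessian bound at $x$ with $-c$ in place of $c$, and to prove the bound at $m$ with $O(\eta')$ in place of $-c$. Since $xx^T\preceq sI$, the assumption implies
$$r_\chi(s)I+b\,xx^T-\nabla^2h(x)\succeq cI. \tag{5.5}$$
The net determines the constant $L$ in Lemma 3.3. We choose $\delta$ after $L$, and $\tau$ last. Below, $c'>0$ does not depend on $\delta$ or $\tau$.

*Step 1: the conditional law.* Fix $u$ and put $m=x+u$, $A=\nabla^2h(x)$ and $A'=\nabla^2h(m)$. On ${\rm span}(x,u)$ the fields $h$, $\Pi\nabla h$ and $\Pi\nabla^2h\Pi$ are independent. Each coordinate of the second has covariance $\xi'(y\cdot y')/N$. The third is GOE-valued with covariance $\xi''(y\cdot y')/N$.

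For $v=\frac\alpha sx+\frac t\rho u$, Gaussian regression on $(A,h_u,Y)$ therefore gives
$$\Pi A'\Pi=\Pi A\Pi+Z,\qquad\Pi A'v=\Pi A\big(\tfrac\alpha sx+ku\big)+k'Y+w .$$
Here $k,k'$ are linear in $(\alpha,t)$, $Z$ is a GOE matrix with off-diagonal variance $\Delta/N$, and $w\sim\mathcal N(0,\Gamma\Pi/N)$. The variables $Z$ and $w$ are independent of each other and of $(A,h_u,Y)$. If $\sigma^2/N$ is the variance of a coordinate of $\Pi Au$ given $Y$, then
$$\Gamma+k^2\sigma^2=\Delta\frac{\alpha^2}s+\xi''_q\frac{t^2}\rho+\xi'''_q(\alpha+t)^2-\xi'''_s\alpha^2-\frac{(\xi''_qt+\Delta\alpha)^2}\theta. \tag{5.6}$$

The compression of $A$ to $x^\perp$ is a GOE matrix with edge $2\sqrt{\xi''_s}<r_\chi(s)$. So for a large constant $C_1$, and after decreasing $c$, the matrix
$$M^\circ=r_\chi(s)I+C_1xx^T-A$$
satisfies $M^\circ\succeq cI$ outside an event of probability $e^{-c'N}$. Call $u$ *typical* if
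$$\frac{\rho^2}{u^T(M^\circ)^{-1}u}=r_\chi(s)\rho-u^TAu-\chi\sigma^2+O(\eta'). \tag{5.7}$$
The left side is a Schur complement. Given $(h_u,Y)$ with $u\in\mathcal E_\tau$, the vector $\Pi Au$ is $O(\tau)$ plus an isotropic Gaussian independent of the compression of $A$ to $u^\perp$, and $x^TAu=O(\sqrt\tau)$. Also $\frac1N{\rm tr}(M^\circ)^{-1}\to\chi$ for tame $h$. Thus, given $u\in\mathcal E_\tau$, the probability that $h$ is tame, $M^\circ\succeq cI$ and $u$ is atypical is at most $e^{-c'N}$.

*Step 2: the Hessian of a descendant.* Condition on a value of $A$ with semicircular spectrum and $M^\circ\succeq cI$. Let $B$ be a fixed symmetric matrix with $\|B\|_F\le CL$ such that
$$M=r_\chi(s)I+b\,xx^T-A-B\succeq cI.$$
Call $u$ *admissible* if $|Bu|\le\eta'$ and (5.7) holds with $M$ in place of $M^\circ$. We claim that for admissible $u$, given $u\in\mathcal E_\tau$, with probability $1-e^{-c'N}$,
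$$A'+B\preceq(r_\chi(q)+O(\eta'))I+b_1mm^T. \tag{5.8}$$

By the Cauchy–Schwarz inequality,
$$M':=M+\eta'I-\frac{uu^T}{u^TM^{-1}u}\succeq\eta'I.$$
This matrix differs from $M^\circ+\eta'I$ by a matrix of bounded Frobenius norm, so $\frac1N{\rm tr}M'^{-1}\le\chi+o(1)$.

Write a unit vector as $d=v+p$ with $p=\Pi d$, and put $d^\circ=\frac\alpha sx+ku+p$. Let $f''$ denote the second derivative form of $f$ in (5.4). Since $u\in\mathcal E_\tau$ and $|Bu|\le\eta'$, Step 1 gives
$$d^T(A'+B)d=d^{\circ T}(A+B)d^\circ-k^2u^TAu+f''+2p\cdot w+p^TZp+O(\eta').$$
By admissibility, the right side equals
$$r_\chi(s)\Big(\frac{\alpha^2}s+|p|^2\Big)+b\alpha^2+f''+\chi k^2\sigma^2+\big\{2p\cdot w+p^TZp-d^{\circ T}M'd^\circ\big\}+O(\eta'). \tag{5.9}$$

Fix $\alpha,t$ and $|p|$. The increments of $2p\cdot w+p^TZp$ are dominated by those of $2(\Gamma+\Delta|p|^2)^{1/2}\,\mathsf g\cdot p$, where $\mathsf g\sim\mathcal N(0,\Pi/N)$. Note that $\mathsf g\cdot p=\mathsf g\cdot d^\circ$. By the Sudakov–Fernique inequality, the expected maximum of the braces over $p$ is at most
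$$(\Gamma+\Delta|p|^2)\,\mathbb E\,\mathsf g^TM'^{-1}\mathsf g\le\chi(\Gamma+\Delta|p|^2)+o(1).$$
Gaussian concentration and a finite grid in $(\alpha,t,|p|)$ make this bound uniform, up to $O(\eta')$. By (5.6) and $r_\chi(s)+\chi\Delta=r_\chi(q)$, the quantity (5.9) is then at most
$$r_\chi(q)+b_1(m\cdot d)^2+Q(\alpha,t)+O(\eta').$$
This proves (5.8).

*Step 3: transfer to every center.* Let $\mathcal G$ be the event that $h$ is tame, $M^\circ\succeq cI$, and the typical points of $\mathcal E_\tau$ carry a $2\delta$-flat probability $\nu$ of density at most $2e^{\delta N}/V_\tau$. By realizability, (5.3), Step 1 and Markov's inequality, $\mathbb P(\mathcal G)\ge\frac12e^{-\delta N}$ when $\delta\ll c'$.

Split $h=h_1+h_2$ with $h_1=\mathbb E[h\mid A]$. The two parts are independent and $\nabla^2h_2(x)=0$. With probability at least $e^{-2\delta N}$, the part $h_1$ satisfies
$$\mathbb P(\mathcal G\mid h_1)\ge e^{-2\delta N},\qquad\mathbb E[{\rm vol}\,\mathcal E_\tau\mid h_1]\le e^{3\delta N}V_\tau. \tag{5.10}$$
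Use Lemma 3.3(a) to write the actual $h_1$ as $h_1^\circ+\varphi_1$, with $h_1^\circ$ satisfying (5.10). Put $B=\nabla^2\varphi_1(x)$. If $x$ satisfies (5.5), Step 2 applies to the field $h_1^\circ+h_2$ and this $B$.

For that field, the admissible points of $\mathcal E_\tau$ that violate (5.8) have expected volume at most $e^{(3\delta-c')N}V_\tau$. Hence with probability at least $e^{-3\delta N}$ over $h_2$, the event $\mathcal G$ holds and these points have $\nu$-mass $o(1)$. A second use of Lemma 3.3(a) writes $h_2=h_2^\circ+\varphi_2$, with $h_2^\circ$ in this event. For large $L$, both decompositions exist w.h.p. at all net points that satisfy (5.5).

We now have $h=h^\circ+\varphi$ with $\|\varphi\|\le2L$ and $\nabla^2\varphi(x)=B$. The matrices $B$ and $M^{-1}-(M^\circ)^{-1}$ have bounded Frobenius norm. By flatness and Lemma 3.3(b), at least half of $\nu$ therefore consists of admissible points that satisfy (5.8) and
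$$|\nabla^k\varphi(m)-\nabla^k\varphi(x)|\le\eta'\qquad(k=0,1,2).$$
At these points the three conclusions hold. Indeed, on $\mathcal E_\tau$ we have $h^\circ(m)-h^\circ(x)=f(s,\rho)$ and $\nabla h^\circ(m)-\nabla h^\circ(x)=r_1m-r_0x$, up to $O(\sqrt\tau)$.

By Lemma 5.1(a), balls of a small radius $\ell=\ell(\eta)$ have $\nu$-mass at most $e^{-N(\Sigma-\eta/2)}$. A maximal $\ell$-separated subset thus has the required size. ∎

## 6. The marginal phase

In this section $\xi$ has two degrees and $s_0$ is a marginal radius. Given $\bar q\in(s_0,1]$ and an integer $n$, let $\rho=(\bar q-s_0)/n$ and $s_j=s_0+j\rho$. Put
$$\iota(s)=\frac{\rho^2\xi'''(s)^2}{128\,\xi''(s)^{3/2}},\qquad\lambda(s)=2\sqrt{\xi''(s)}+\iota(s),\qquad b(s)=\frac{2\xi'''(s)}{\sqrt{\xi''(s)}}.$$
All $O(\cdot)$ estimates below are uniform in $j$ and locally uniform in $\bar q$.

**Proposition 6.1.** *For all large $n$, locally uniformly in $\bar q$, there is $c>0$ with the following property. For every $\eta'>0$, w.h.p. there is a $c$-separated set of at least $e^{cN}$ points $m$ with $|m|^2=\bar q$ and*
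$$|\nabla h(m)-\lambda(\bar q)m|\le\eta',\qquad\nabla^2h(m)\preceq(\lambda(\bar q)-c)I+b(\bar q)mm^T,$$
$$h(m)=E_*(s_0)+\int_{s_0}^{\bar q}\sqrt{\xi''}+O(\rho).$$

We construct points $x_j$ with $|x_j|^2=s_j$ such that, up to arbitrarily small errors,
$$\nabla h(x_j)=r^{(j)}x_j,\qquad r^{(j)}=2\sqrt{\xi''(s_j)}+\tfrac jn\iota(s_j),\qquad\nabla^2h(x_j)\preceq\lambda(s_j)I+b(s_j)x_jx_j^T. \tag{6.1}$$

### 6.1. The profile of one step

Let $s=s_j$ and $q=s_{j+1}$. Write $\xi_2,\xi_3,\xi_4$ for the second, third and fourth derivatives of $\xi$ at the midpoint, and put
$$\gamma=\xi_2^{-1/2},\qquad\epsilon=\frac{\rho\xi_3}{2\xi_2}.$$
Choose $c_0,c_1$ so that $c_0-c_1=\frac23\epsilon\gamma$ and $f^0_t=r^{(j+1)}$. By (5.2),
$$c_0=\gamma(1+\tfrac\epsilon3)+O(\rho^2),\qquad c_1=\gamma(1-\tfrac\epsilon3)+O(\rho^2),$$
and
$$f^0_\alpha=\tfrac{c_0+c_1}2\Delta+(c_0-c_1)\big(\bar\theta-\tfrac12(\xi''_s+\xi''_q)\big)=\gamma\xi_3\rho+O(\rho^3).$$
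We also have $r^{(j+1)}-r^{(j)}=\gamma\xi_3\rho+O(\rho^3)$.

To remove the discrepancy, take $2\le p<p'$ with $a_pa_{p'}>0$, and put
$$f=f^0+f^1,\qquad f^1=\omega\,t^2\big((\alpha/s)^{p'-2}-(\alpha/s)^{p-2}\big).$$
There is $\omega=O(\rho)$ for which $r_0=r^{(j)}$ and $r_1=r^{(j+1)}$. This is the only use of two degrees in the construction of the profile. We have $\|f^1\|^2=O(\rho^4)$ and
$$f(s,\rho)=\rho\sqrt{\xi_2}+O(\rho^2). \tag{6.2}$$

**Lemma 6.2.** *Define $\chi<\gamma(q)$ by $r_\chi(q)=\lambda(q)$, and take $\lambda=\lambda(s)$, $b_0=b(s)$, $b_1=b(q)$. For large $n$, we have $\lambda<r_\chi(s)$ and $Q$ is negative definite.*

*Proof.* Put $\hat a=32^{-1/2}$, so that $\hat a>1/6$. Then
$$\chi=\gamma\big(1-\tfrac\epsilon2-\hat a\epsilon\big)+O(\rho^2),\qquad r_\chi(s)-\lambda=(\gamma-\chi)\xi_3\rho+O(\rho^3)>0.$$
Write $Q=Q_{\alpha\alpha}\alpha^2+2Q_{\alpha t}\alpha t+Q_{tt}t^2$. The term $f^1$ contributes $O(\rho^3)$, $O(\rho^2)$ and $0$ to these three coefficients.

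At the midpoint $b'=\gamma(2\xi_4-\xi_3^2/\xi_2)$, and $f_{\alpha\alpha}=\gamma\xi_4\rho+O(\rho^3)$. Hence
$$Q_{\alpha\alpha}=-\rho(\gamma-\chi)\Big(\xi_4+\frac{\xi_3}s-\frac{\xi_3^2}{\xi_2}\Big)+O(\rho^3).$$
Up to $O(\rho)$, the last bracket is $\xi_2/s^2$ times the variance of $p$ under weights proportional to $p(p-1)a_ps^p$. This variance is positive, so $Q_{\alpha\alpha}\le-c\rho^2$.

Next,
$$Q_{\alpha t}=\big(2\gamma\xi_3+\tfrac\rho2\gamma\xi_4\big)+\tfrac\rho2\gamma\big(\xi_4-\xi_3^2/\xi_2\big)-b(q)+O(\rho^2)=O(\rho^2).$$
Finally, with $\kappa=\xi''_q/\bar\theta=1+\epsilon+O(\rho^2)$, we have the exact identity
$$\rho Q_{tt}=r_1-r_\chi(q)+(c_0-\chi\kappa)(\xi''_q-\bar\theta)+\big(c_1+\chi-2\gamma(q)\big)\rho\xi'''_q.$$
Here $r_1\le r_\chi(q)$. To leading order, $c_0-\chi\kappa=\gamma\epsilon(\hat a-\frac16)$ and $c_1+\chi-2\gamma(q)=-\gamma\epsilon(\hat a-\frac16)$, while $\xi''_q-\bar\theta=\xi_2\epsilon$ and $\rho\xi'''_q=2\xi_2\epsilon$. Thus
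$$\rho Q_{tt}\le-\sqrt{\xi_2}\,(\hat a-\tfrac16)\epsilon^2+O(\rho^3).$$
So $Q_{tt}\le-c\rho$ and $Q_{\alpha t}^2=O(\rho^4)\ll Q_{\alpha\alpha}Q_{tt}$. ∎

### 6.2. The second moment

**Lemma 6.3.** *For large $n$, the profile $f$ is realizable and $\Sigma(f)>0$.*

*Proof.* For unit vectors $v\perp x$, let $\mathsf h(v)=h^x(\sqrt\rho\,v)/\sqrt{\rho\theta}$. The derivative of its mixture is
$$\phi(R)=\theta(\rho R)/\theta=R-R(1-R)(\epsilon+O(\rho^2)),$$
and $\phi'(1)=\kappa$. The variable $J(v)=\mathsf h(v)-v\cdot\nabla\mathsf h(v)/(1+\kappa)$ is independent of $\nabla\mathsf h(v)$. For $v\cdot v'=R$, computing degree by degree gives
$$N\,\mathbb E\,J(v)J(v')=:W(R)=\tfrac\epsilon{12}R^3+O(\rho^2)R^2,$$
$$N\,\mathbb E\,J(v')\nabla\mathsf h(v)=\Xi(R)v',\qquad\Xi=\frac{\kappa\phi-R\phi'}{1+\kappa}=\tfrac\epsilon2R(1-R)+O(\rho^2)R.$$

Write $\chi_1=\gamma(q)e^{-a}$, so that $0<a\le\epsilon/\sqrt{32}+O(\rho^2)$. On $\mathcal E_\tau$, up to $O(\sqrt\tau)$, we have $\nabla\mathsf h(v)=\mathsf rv$ and $J(v)=\mu W(1)$, where
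$$\mathsf r^2=4\kappa\cosh^2a,\qquad\mu=(c_0-c_1)\sqrt{\bar\theta}=\tfrac23\epsilon+O(\rho^2).$$
Moreover $\|f^0\|^2=\mathsf r^2/(1+\kappa)+\mu^2W(1)$. The function $f^1$ vanishes on $x+x^\perp$. So it is orthogonal to $f^0$, and $\langle h,f^1\rangle$ is independent of $h^x$. By (5.1),
$$\begin{aligned}\Sigma&=\tfrac12+\tfrac12\log\kappa+a+\tfrac12e^{-2a}-\frac{2\kappa\cosh^2a}{1+\kappa}-\tfrac12\mu^2W(1)+O(\rho^4)\\&=\tfrac5{216}\epsilon^3-\tfrac12\epsilon a^2-\tfrac23a^3+O(\rho^4)\ \ge\ \epsilon^3/300 .\end{aligned}$$

*Two points.* Take unit vectors $v^1,v^2\perp x$ with overlap $R\in(-1,1)$, and abbreviate $\phi=\phi(R)$. We bound the probability that both corresponding points lie in $\mathcal E_\tau$, relative to $V_\tau^2$. There are three independent groups of constraints.

The gradient components orthogonal to $x,v^1,v^2$ contribute a factor $(1-\phi^2)^{-N/2}$. The two variables $\langle h,f^1\rangle$ have correlation $R^2$ and contribute $\exp(NO(\rho^4)R^2)$. For the remaining constraints we apply the Chernoff bound to
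$$\sum_{i=1,2}\Big[\nabla\mathsf h(v^i)\cdot(\mathsf av^i+\mathsf bv^{3-i})+\mathsf cJ(v^i)\Big],$$
where
$$\mathsf a(1+\kappa)+\mathsf b(R\kappa+\phi)=\mathsf r,\qquad\mathsf a(\phi+R\phi')+\mathsf b(1+\phi')=0.$$
Put
$$y=\frac{1-\phi^2}{1-R^2},\qquad y_1=\frac{1-R\phi}{1-R^2},\qquad T=\frac{y+y_1\phi'}{y_1+\phi'}.$$
Solving the two equations gives
$$\mathsf a+\mathsf bR=\frac{\mathsf r}{\kappa+T},\qquad\mathsf aR+\mathsf b=\frac{\mathsf r(R-\phi)}{(1-R^2)(y_1+\phi')(\kappa+T)}.$$
Optimize over $\mathsf c$ and include the entropy $\frac12\log(1-R^2)$ of the overlap. The expected volume of pairs in $\mathcal E_\tau$ with overlap near $R$ is then at most $V_\tau^2e^{N(\Psi(R)+o_\tau(1))}$, locally uniformly in $R$, where
$$\Psi(R)=-\tfrac12\log y+\frac{\mathsf r^2}{1+\kappa}-\frac{\mathsf r^2}{\kappa+T}+\mu^2W(1)-\frac{\big(\mu W(1)-\Xi(\mathsf aR+\mathsf b)\big)^2}{W(1)+W(R)}+O(\rho^4)R^2.$$
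This function is continuous and $\Psi(0)=0$.

*The sign of $\Psi$.* Let $R\in[0,1)$ and $w=R^2/(1+R)$. Up to relative errors $O(\rho)$,
$$y-1=2\epsilon w,\qquad T-1=\epsilon w,\qquad\mathsf aR+\mathsf b=\frac{\epsilon R}{2(1+R)}.$$
We use the identities
$$T-\sqrt y=\frac{(\phi'-\sqrt y)(y_1-\sqrt y)}{y_1+\phi'},\qquad y_1^2-y=\frac{(R-\phi)^2}{(1-R^2)^2},$$
$$\frac{4\kappa}{1+\kappa}-\frac{4\kappa}{\kappa+T}=2\tanh\frac{\log\kappa}2-2\tanh\frac{\log(\kappa/T)}2 .$$
They give, up to errors $O(\rho^4)R^2$,
$$\log T-\tfrac12\log y=\frac{\epsilon^3w}4\cdot\frac{R^2+R-1}{(1+R)^2},$$
$$\frac{\mathsf r^2}{1+\kappa}-\frac{\mathsf r^2}{\kappa+T}-\log T=-\frac{\epsilon^3w}{12}(3-3w+w^2)+a^2\epsilon w.$$
In the terms containing $W$, we expand the square and discard the nonpositive term in $\Xi^2$. Altogether,
$$\Psi(R)\le\frac{\epsilon^3w}{12}\Big\{\frac{3(R^2+R-1)}{(1+R)^2}-3+3w-w^2+\frac38+\frac{\frac49R(1+R)+4(1-R)}{1+R^3}\Big\}+O(\rho^4)R^2.$$
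The first four terms in the braces sum to $\frac{4R}{(1+R)^2}-(2-R)(3-R)$, which is at most $-5+5R-R^2$. So the braces are at most $-\mathsf p(R)/(72(1+R^3))$, where
$$\mathsf p(R)=45-104R+40R^2+333R^3-360R^4+72R^5.$$
In the basis $R^k(1-R)^{5-k}$, $k=0,\dots,5$, the coefficients of $\mathsf p$ are
$$45,\quad121,\quad74,\quad279,\quad235,\quad26.$$
Hence $\mathsf p>0$ on $[0,1]$, and $\Psi(R)\le-c\epsilon^3R^2$ on $[0,1)$ for large $n$.

*Conclusion.* Fix such an $n$, and let $\mathcal Y={\rm vol}(\mathcal E_\tau)1_{\{h\text{ tame}\}}$. By (5.3) and Section 3.1, $\mathbb E\mathcal Y=V_\tau e^{o_\tau(1)N}$.

On the tame event, Lemma 5.1(a) shows that pairs within a small fixed distance have expected volume at most $V_\tau^2e^{-N\Sigma/2}$. Together with the bound on $\Psi$, this shows that for each $\delta'>0$ the pairs with $R\ge\delta'$ have expected volume at most $V_\tau^2e^{-c(\delta')N}$, for small $\tau$.

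Two independent samples from any measure have nonnegative mean overlap. So for each $\delta''>0$, pairs with $R\ge-\delta''$ form a proportion at least $\delta''/(1+\delta'')$ of all pairs. By continuity of $\Psi$ at $0$, it follows that $\mathbb E\mathcal Y^2\le V_\tau^2e^{o_\tau(1)N}$.

By the Paley–Zygmund and Markov inequalities, the following has probability at least $e^{-o_\tau(1)N}$: $\mathcal Y\ge\frac12\mathbb E\mathcal Y$, and only a proportion $o(1)$ of pairs have $R\ge\delta'$. Nonnegativity of the mean overlap then bounds the mean of $|R|$ by $3\delta'$. Hence the uniform measure on $\mathcal E_\tau$ is $\sqrt{3\delta'}$-flat, and it has the required density. ∎

*Proof of Proposition 6.1.* Since $s_0$ is marginal, Lemma 3.1 gives a point $x_0$ satisfying (6.1), with $h(x_0)=E_*(s_0)+o(1)$. By Lemmas 6.2 and 6.3, Proposition 5.2 carries (6.1) from $j$ to $j+1$. There are finitely many steps, and the errors in each can be made arbitrarily small. The last step gives the separated family and the strict Hessian bound. Summing (6.2) gives the energy. ∎

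## 7. The shattered phase

**Proposition 7.1.** *Suppose that $q_*>q_0$ and $g'(q_*)<0$. For every $\eta>0$, w.h.p. at least $e^{N(\Sigma_*-\eta)}$ points of $\mathcal R_N$ satisfy (1.4).*

*Proof.* Take $s=q_0$, $q=q_*$, $c_0=1-s$, $c_1=1-q$ and $f=f^0$. The relation $g(q)=g(s)$ reads $\bar\theta=1/(c_0c_1)$. So (5.2) gives $r_0=r(s)$, $r_1=r(q)$ and $\chi_1=c_1$. With $K=K(s,\rho)$,
$$f(s,\rho)=K+\rho/c_0,\qquad\|f\|^2=K+2c_1\theta+c_1^2(\bar\theta+\xi''_q),\qquad\int_s^qr=\log\frac{c_0}{c_1}+K+\frac\rho{c_0}.$$
It follows that
$$\Sigma(f)=\tfrac12\Big(\log\frac{c_0}{c_1}-K-\frac\rho{c_0}\Big)=\Sigma_*,\qquad f(s,\rho)-\tfrac12\int_s^qr=-\Sigma_*. \tag{7.1}$$

*Realizability.* Apply Lemma 4.1 with $\mu=1$ and $\chi=c_0$. Its hypothesis holds by (3.4), since $\varpi(R)=\int_s^{s+c_0R}(g-g(s))$. The $\rho_j$ decrease to $\rho$, and $|u^{j+1}-u^j|^2\approx\rho_j-\rho_{j+1}$. By (4.1) and (4.2), for large $T$ the rescaling $\tilde u$ of $u^T$ to squared norm $\rho$ lies in $\mathcal E_{\tau^2}$. Restrict $G$ to starting points that satisfy Lemmas 3.2 and 4.1.

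Consider the starting points for which $\tilde u$ lies in a given ball $B(u,C\tau)$. They satisfy $u^0\cdot u\ge\rho-O(\tau)$, so their barycenter has squared norm at least $\rho-O(\tau)$. Thus one of them has inner product at least $\rho-O(\tau)$ with a proportion at least $\tau$ of the others. The function $\varpi$ decreases beyond $\rho/c_0$, where it equals $-2\Sigma_*$. By Lemma 3.2, these starting points have $G$-mass at most $e^{-N(\Sigma_*-o_\tau(1))}$.

Let $\nu$ be the law of a uniform point of $\mathcal E_\tau\cap B(\tilde u,C\tau)$. By Lemma 5.1(b), its density is at most $e^{o_\tau(1)N}/V_\tau$. By Lemma 4.1 it is $\delta$-flat for small $\tau$. So $f$ is realizable.

*Stability.* Take $\chi=c_1$, $\lambda=r(s)$, $b_0=2r'(s)$ and $b_1=2r'(q)$. Then $r_\chi(s)-\lambda=\theta-\rho\xi''_s>0$. Put
$$\pi_s=c_0^{-2}-\xi''_s,\qquad\pi_q=c_1^{-2}-\xi''_q>0.$$
Thus $b_0=2(c_0\xi'''_s+\pi_s)$ and $b_1=2(c_1\xi'''_q+\pi_q)$.

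For $s>0$, the polynomial $\psi=\alpha K_\alpha/s-tK_t/c_0$ is a nonzero element of $\mathcal H$, since its coefficient of $t^P$ is nonzero. Differentiating the covariance gives
$$\|\psi\|^2=\Delta-\rho\xi'''_s+\frac{\theta-\rho\xi''_s}s-\frac{2\rho\Delta}{c_0}+\frac{\rho^2}{c_0^2}(\xi''_q+\bar\theta).$$
Substituting (5.2) in (5.4) and using $\bar\theta=1/(c_0c_1)$, we obtain the identity
$$Q(\alpha,t)=-\|\psi\|^2\alpha^2-\pi_q\Big(t+\frac{\rho\alpha}{c_0}\Big)^2-\frac{c_0c_1^2}\rho\big(\pi_q(\alpha+t)-\pi_s\alpha\big)^2.$$
So $Q$ is negative definite. For $s=0$ the same identity holds with $\alpha=0$.

*The center.* If $s>0$, let $x$ maximize $h$ on $\{|x|^2=s\}$. We have $E_*\le E$, with equality at $s$. Also $E$ is continuously differentiable, and $2E'=r$ on $[s,1)$. By Lemma 3.1, up to $o(1)$,
$$\nabla h(x)=r(s)x,\qquad\nabla^2h(x)\preceq r(s)I+b_0xx^T.$$
If $s=0$, then $a_1=0$, and the same holds at $x=0$ because $r(0)\ge2\sqrt{\xi''(0)}$. In both cases $F(x)=\mathcal P+o(1)$ by (3.3).

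Proposition 5.2, (3.1) and (7.1) now give $e^{N(\Sigma_*-\eta)}$ separated points. At each of them $\nabla F$ is arbitrarily small, $\nabla^2F\preceq-cI$, and $F$ is close to $U_*$. Each lies close to its own exact local maximum. These maxima are relevant, because $q_*$ is interior to $D_\beta$. ∎

## 8. Proofs of the main theorems

### 8.1. The variational principle

*Proof of Theorem 1.3.* For (b), apply Proposition 6.1 with $\bar q=1$, a marginal radius $s_0$ close to $1$, and large $n$. The resulting points have arbitrarily small spherical gradient and spherical Hessian at most $-cI/2$. Each is close to its own exact local maximum. The energy bound follows from continuity of $E_*$.

For (a), consider $d(q)=r(q)-2\sqrt{\xi''(q)}$. This function is analytic near $q_0$, nonnegative, not identically zero, and it vanishes at $q_0$. So $d>0$ and $d'>0$ on some interval $(q_0,q_0+\eta_0)\subset D_\beta$.

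Fix a marginal radius $s_0<q_0$ close to $q_0$. For large $n$, the intermediate value theorem gives $\bar q$ in this interval with $d(\bar q)=\iota(\bar q)$, and $\bar q\to q_0$ as $n\to\infty$. Then
$$\lambda(\bar q)=r(\bar q),\qquad b(\bar q)\le2r'(\bar q).$$
By (3.1), the points of Proposition 6.1 have arbitrarily small $\nabla F$ and satisfy $\nabla^2F\preceq-cI$. Each is therefore close to its own point of $\mathcal R_N$.

By (3.3), $F(m)=\mathcal P+h(m)-E(\bar q)$. This is arbitrarily close to $\mathcal P=U_*$ when $s_0$ is close to $q_0$ and $n$ is large, because $E(q_0)=E_*(q_0)$. ∎

*Proof of Theorem 1.1.* Proposition 4.3 bounds the sum from above, and gives $U+I_{\rm TAP}(U)\le\mathcal P$ for all $U$. All claims follow once we have the count in (1.4). Under (R2) the count is given by Theorem 1.3(a). Under (R1) with $q_*>q_0$ it is Proposition 7.1. It remains to find one solution when $q_*=q_0$ and $g'(q_0)<0$.

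If $q_0=0$, then $a_1=0$, $0\in D_\beta$ and $r(0)>2\sqrt{\xi''(0)}$. So w.h.p. $m=0$ is a relevant solution, and $F(0)=\mathcal P$.

If $q_0>0$, let $q_\pm=q_0\pm\eta$ with $\eta$ small, so that $[q_-,q_+]\subset D_\beta$. Since $\Phi(q_0)=0>\Phi'(q_0)$, we have $E_*(q_\pm)<E(q_\pm)$. The function $E(q)+\frac12\log(1-q)+{\rm On}(q)$ equals $\mathcal P$ on $[q_0,q_+]$. On $[q_-,q_0]$ it is non-decreasing, because $\hat\zeta(q)\le1-q<\gamma(q)$ there.

Hence the maximum of $F$ over the shell $q_-\le|m|^2\le q_+$ is $\mathcal P+o(1)$, while its maximum over the boundary is smaller by a constant. The maximizer is a relevant solution satisfying (1.4). ∎

### 8.2. The exceptional temperatures

*Proof of Theorem 1.2.* We begin with two observations.

First, if $0<s\in S$ and $\Phi'(s)=0$, then $s$ is a marginal radius. Indeed $\hat\zeta(s)=\gamma(s)$ and $\hat\zeta$ is Lipschitz, so $E'(q)=\sqrt{\xi''(q)}+O((q-s)^2)$. Moreover $E_*\le E$, with equality at $s$.

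Second, if $\xi$ does not have two degrees, then $\gamma$ is strictly convex and $\hat\zeta$ is concave. So $\Phi'$ has at most two zeros in $(0,1)$.

If $S$ contains a left neighborhood of $q_0$, then $\Phi'$ vanishes on it. The two observations give the second assertion of the theorem.

We now restore $\beta$ and put $\Theta(q)=\xi''(q)(1-q)^2$. A non-regular $\beta$ has $g'(q_*)=0$, that is, $\Theta(q_*)=\beta^{-2}$. In particular $q_*$ determines $\beta$.

*The case $q_*=q_0$.* We may assume $q_0>0$. If $\xi$ has two degrees, then $q_0$ is a marginal radius that is not a limit of smaller ones. There are only countably many such points.

Suppose that $\xi$ does not have two degrees. If $S$ contained some $q_1<q_0$, then $\Phi$ would vanish at $q_1$, at $q_0$, and at a point between them, since $\int_{q_1}^{q_0}\Phi=0$. Then $\Phi'$ would have two zeros in $(q_1,q_0)$ and a third at $q_0$, which is impossible. So $S=\{q_0\}$, and $\Phi(q_0)=\Phi'(q_0)=0$ gives $\xi'(q_0)=q_0\xi''(q_0)$. This equation has finitely many roots.

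*The case $q_*>q_0$.* Discard the finitely many $\beta$ for which $\beta^{-2}$ is a critical value of $\Theta$. Then $\Theta'(q_*)<0$. By (3.4), either $\Theta(q_0)<\beta^{-2}$, or $\Theta(q_0)=\beta^{-2}$ and $\Theta'(q_0)<0$. Put
$$\mathcal I_\beta(s,q)=\int_s^q\frac{\Theta(t)-\beta^{-2}}{(1-t)^2}\,dt,$$
so that $\mathcal I_\beta(q_0,q_*)=0$.

Suppose that uncountably many $\beta$ are of this kind. Only countably many triples $(\beta,q_0,q_*)$ can have maximal first coordinate within some rational box. So there are $\beta_k\downarrow\beta$, all of this kind, with $(q_0^k,q_*^k)\to(q_0,q_*)$.

We claim that $q_0^k\ge q_0$ for large $k$. Suppose instead that $q_0^k<q_0$. If $\Theta(q_0)=\beta^{-2}$, then $\Theta(q_0^k)>\beta_k^{-2}$, contradicting (3.4) at $\beta_k$. Otherwise, on $[q_0^k,q_0]$ we have
$$\beta\hat\zeta(t)\le\beta(1-t)<\beta_k(1-t)=\beta_k\hat\zeta_k(t)<\xi''(t)^{-1/2}.$$
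Let $E_\beta$ be the value of (3.2), for the unscaled mixture, at $\chi=\beta\hat\zeta$. The display shows that $E_{\beta_k}$ increases strictly less than $E_\beta$ over this interval. But both functions dominate $E_*$, and they touch it at $q_0^k$ and $q_0$ respectively. Hence
$$E_\beta(q_0)-E_\beta(q_0^k)\le E_*(q_0)-E_*(q_0^k)\le E_{\beta_k}(q_0)-E_{\beta_k}(q_0^k),$$
a contradiction. This proves the claim.

For large $k$ we have $q_*^k>q_*$ and $\Theta\ge\beta_k^{-2}$ on $[q_*,q_*^k]$. Also $\Theta\le\beta^{-2}$ on $[q_0,q_0^k]$. Therefore
$$0=\mathcal I_{\beta_k}(q_0^k,q_*^k)\ge\mathcal I_{\beta_k}(q_0^k,q_*)>\mathcal I_\beta(q_0^k,q_*)\ge\mathcal I_\beta(q_0,q_*)=0.$$
This contradiction completes the proof. ∎
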